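# Tight Rounding for Multi-class Associative Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative Markov networks reward groups of related variables for sharing a label. Inference and max-margin learning in these models rest on a linear program (LP), which Taskar, Chatalbashev and Koller showed to be exact for $K=2$ labels. For larger $K$, their rounding keeps all of the node terms and a fraction $1/m$ of the term of each clique of size $m$. We give a rounding that also keeps all of the node terms and raises this fraction to
$$\max\left\{\frac1m+\frac1K-\frac1{mK},\ \frac2K\right\},$$
simultaneously for all clique sizes. The binary theorem is the special case $K=2$. The fraction exceeds both of the previously known ratios, $1/m$ and $2/K$, whenever $2\le m\le K-2$. It is the best possible for this LP whenever there is a Steiner system on $K$ points with $m$ blocks through each point. For every fixed $m$, including pairwise networks, the gain over $1/m$ is optimal up to a factor $O(\log K)$. We also derive an additive guarantee for multi-class max-margin training.

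## 1. Introduction

When the objects to be classified are linked, as webpages, pixels and interacting proteins are, the label of one object is evidence about the labels of its neighbors. Taskar et al. (2004) introduced *associative Markov networks (AMNs)* for the common situation in which this evidence favors agreement. Their training method places an LP relaxation of the best-assignment (MAP) problem inside a max-margin quadratic program. The quality of this particular relaxation therefore matters for learning as well as prediction.

Their main theorem says that with two labels the LP always has an integral optimum. For more labels, they apply the rounding of Kleinberg and Tardos (1999) and lose a factor equal to the clique size. This second guarantee ignores the number of labels. In a pairwise network it is $1/2$, whether there are five labels or a million.

In this paper, we prove one theorem that contains the first result and strictly improves the second. The rounding procedure changes only the distribution of the thresholds in the Kleinberg–Tardos scheme, using one distribution in the opening phase and another afterwards. For pairwise networks with $K\ge3$, the guarantee becomes $(K+1)/(2K)$.

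We then bound what any rounding of the LP can achieve. Our constant is exactly optimal for infinitely many pairs $(K,m)$ on which it beats the earlier ratios. For each fixed $m\ge2$, the optimal constant lies between $1/m+\Omega(1/K)$ and $1/m+O(\log K/K)$. To our knowledge, this is the first rounding of the LP to improve on $\max\{1/m,2/K\}$.

## 2. Associative Markov Networks

An AMN has nodes $1,\dots,N$, labels $1,\dots,K$ with $K\ge2$, and a set $\mathcal C$ of cliques. Node $i$ earns $\theta_i^k\in\mathbb R$ if it takes label $k$. Clique $c$ earns $\theta_c^k\ge0$ if all of its nodes take label $k$. The *score* of a labeling is the total earned, which is its log-probability up to a constant. The MAP problem is to maximize the score, and its relaxation is

$$\begin{aligned}\max\ \ &\sum_{i,k}\theta_i^ky_i^k+\sum_{c,k}\theta_c^ky_c^k\\ \text{s.t. }\ &y_i^k\ge0,\quad \sum_k y_i^k=1,\quad y_c^k\le y_i^k\ \ \ \forall c,\ i\in c,\ k.\end{aligned}\tag{1}$$

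This problem has been studied under several names. In combinatorial auctions, nodes are goods and labels are bidders. Abraham et al. (2012) use the same LP there and also obtain the ratio $1/m$ for cliques of size at most $m$. Without node terms, the problem is maximum edge-colored clustering (Crane et al., 2025), for which Srinivasan et al. (2026) give the ratios $(1-e^{-m})/m$ and $1/\lceil K/2\rceil$.

Xu et al. (2016), adapting a rounding of Ene et al. (2013), obtain the ratio $2/K$ for supermodular labeling problems. They show that it is tight for their LP when the cliques may grow with $K$. We count both $1/m$ and $2/K$ as known.

A rounding that preserves node marginals is a coupling of the distributions $y_i$. Bavarian et al. (2016) and Angel and Spinka (2019) prove optimality results for the standard couplings, with bounds that are independent of the number of labels. Our concern is the gain available from a finite label set.

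## 3. Multi-class Rounding

Define
$$\rho(K,m)=1-\Big(1-\frac1K\Big)\Big(1-\frac1{\min\{m,K-1\}}\Big)=\max\Big\{\frac{K+m-1}{mK},\ \frac2K\Big\}.$$

**The procedure.** Given a feasible point $\mathbf y$ of Eq. (1), repeat the following phase until every node is labeled.

1. Draw a uniform label $k$ and $K$ independent uniform numbers in $[0,1]$.
2. Let $v$ be the *second largest* of these numbers in the opening phase, and the *largest* in every later phase.
3. Give label $k$ to each unlabeled node $i$ with $y_i^k\ge v^{K-1}$.

The opening phase favors labels with small fractional values, for which uniform thresholds perform worst. The later phases favor large values by exactly the amount needed to restore the marginals.

**Theorem 3.1** *For every $K\ge2$ and every feasible $\mathbf y$, the procedure gives node $i$ label $k$ with probability exactly $y_i^k$. It gives all nodes of a clique $c$ label $k$ with probability at least $\rho(K,|c|)\,y_c^k$. Hence some labeling has score at least*
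$$\sum_{i,k}\theta_i^ky_i^k+\sum_{c,k}\rho(K,|c|)\,\theta_c^ky_c^k.\tag{2}$$
*For rational inputs, such a labeling can be found in deterministic polynomial time.*

The proof is in Appendix A. Since $\rho(2,m)=1$, we recover Theorem 3.1 of Taskar et al. (2004). Since $\rho(K,m)>1/m$ for $m\ge2$, we improve their Theorem B.3 on every clique with at least two nodes. When the node terms are nonnegative, as in the auction and clustering problems above, we obtain a $\rho(K,m)$-approximation algorithm.

**Optimality.** For $m\ge2$, let $\rho^*(K,m)$ be the infimum of the ratio of the MAP value to the LP value. The infimum ranges over AMNs with $K$ labels, cliques of size at most $m$, zero node terms and positive LP value. Theorem 3.1 gives $\rho^*\ge\rho$, and no rounding can guarantee a fraction above $\rho^*$ on all such cliques.

A *Steiner system* $S(2,n,K)$ is a family of $n$-subsets, called blocks, of a $K$-set, such that each pair of points lies in exactly one block.

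**Theorem 3.2** *We have $\rho^*(K,m)=\rho(K,m)$ if $m\ge K-1$, or if $m=(K-1)/(n-1)$ and an $S(2,n,K)$ exists.*

For each $n$, these systems exist for all sufficiently large $K$ with $n-1\mid K-1$ and $n(n-1)\mid K(K-1)$ (Wilson, 1975). Finite affine and projective planes give further examples. Along the family $n=3$, our ratio is asymptotically $3/2$ times the best earlier one. Some small cases follow.

| $K$ | $m$ | $\max\{1/m,2/K\}$ | $\rho(K,m)$ | Optimal by Theorem 3.2 |
|---|---|---|---|---|
| 4 | 2 | 1/2 | 5/8 | not covered |
| 5 | 2 | 1/2 | 3/5 | not covered |
| 7 | 3 | 1/3 | 3/7 | yes |
| 9 | 4 | 1/4 | 1/3 | yes |
| 13 | 4 | 1/4 | 4/13 | yes |
| 13 | 6 | 1/6 | 3/13 | yes |

Steiner systems require $K\le m^2-m+1$, so networks with small cliques and many labels need a different construction.

**Theorem 3.3** *For every fixed $m\ge2$, as $K\to\infty$,*
$$\frac1m+\frac{1-1/m}{K}\ \le\ \rho^*(K,m)\ \le\ \frac1m+O\Big(\frac{\log K}K\Big).$$

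These two theorems are proved in Appendices B and C.

## 4. Max Margin AMNs

Taskar et al. (2004) ask whether rounding bounds imply anything about the learned model when $K>2$. Theorem 3.1 gives an additive guarantee, because it allows node terms of either sign.

Let $\theta_i^k=\mathbf w_n^k\cdot\mathbf x_i$ and $\theta_c^k=\mathbf w_e^k\cdot\mathbf x_c$, where $\mathbf x_c\ge0$ and $\mathbf w_e\ge0$. Write $S_{\mathbf w}(\mathbf y)$ for the objective of Eq. (1). For training labels $\hat{\mathbf y}$, the exact max-margin objective is
$$J(\mathbf w)=\tfrac12\|\mathbf w\|^2+C\max_{\mathbf y}\Big[S_{\mathbf w}(\mathbf y)+N-\sum_{i,k}\hat y_i^ky_i^k-S_{\mathbf w}(\hat{\mathbf y})\Big],$$
with the maximum over labelings. The tractable quadratic program minimizes $J'$, in which the maximum is over the feasible set of Eq. (1).

**Corollary 4.1** *Suppose that all cliques have size at most $m$. If $\mathbf w'$ minimizes $J'$ and $\mathbf w$ minimizes $J$, then*
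$$J(\mathbf w')\le J(\mathbf w)+C\,\big(1-\rho(K,m)\big)\sum_{c,k}(\mathbf w_e^k\cdot\mathbf x_c)\,\hat y_c^k.$$

The proof is at the end of Appendix A. For $K=2$ the extra term vanishes, and we recover exact learning.

## 5. Conclusion

We have given a single rounding procedure that preserves node terms, is lossless for two labels, and improves the known multi-class guarantees for the AMN relaxation. Its constant is exact on the parameters of Steiner systems. For every fixed clique size, its gain has the right order in $K$ up to a logarithm.

The exact value of $\rho^*(K,m)$ for the remaining pairs is open, as is the need for the logarithm in Theorem 3.3. Our optimality results concern Eq. (1) and do not limit stronger relaxations. We have also not obtained a multiplicative guarantee on the learned margin.

## References

Abraham, I., Babaioff, M., Dughmi, S., & Roughgarden, T. (2012). Combinatorial auctions with restricted complements. *EC*.

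Angel, O., & Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R., & Sudan, M. (2016). The optimality of correlated sampling. arXiv:1612.01041.

Crane, A., Stanley, T., Sullivan, B., & Veldt, N. (2025). Edge-colored clustering in hypergraphs: Beyond minimizing unsatisfied edges. *ICML*.

Ene, A., Vondrák, J., & Wu, Y. (2013). Local distribution and the symmetry gap: Approximability of multiway partitioning problems. *SODA*.

Füredi, Z. (1981). Maximum degree and fractional matchings in uniform hypergraphs. *Combinatorica*, *1*.

Kleinberg, J., & Tardos, É. (1999). Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *FOCS*.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Information Theory*, *25*.

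Srinivasan, A., Srinivasan, A., & Wu, J. (2026). Edge-colored clustering in hypergraphs: A MaxECC approximation. *ICML*.

Taskar, B., Chatalbashev, V., & Koller, D. (2004). Learning associative Markov networks. *ICML*.

Wilson, R. M. (1975). An existence theory for pairwise balanced designs, III. *J. Combinatorial Theory A*, *18*.

Xu, Y., Zhang, P., Goebel, R., & Lin, G. (2016). Approximation algorithms for the vertex happiness. arXiv:1606.03185.

## A. Multi-class AMNs

Put $\kappa=K/(K-1)$. The largest of $K$ uniform numbers has distribution function $v^K$, and the second largest has $Kv^{K-1}-(K-1)v^K$. So the probability that a phase draws a given label and a threshold $v^{K-1}\le y$ is
$$y-y^\kappa/\kappa\ \ \text{in the opening phase},\qquad y^\kappa/K\ \ \text{in a later phase}.\tag{3}$$
In particular, the procedure terminates with probability one. We analyze nodes and then cliques, following the outline of Kleinberg and Tardos (1999) and Taskar et al. (2004).

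**Lemma A.1** *Node $i$ receives label $k$ with probability $y_i^k$.*

**Proof** Let $R_i=\sum_l(y_i^l)^\kappa$. By Eq. (3), the opening phase assigns $k$ with probability $y_i^k-(y_i^k)^\kappa/\kappa$, and leaves the node unlabeled with probability $R_i/\kappa$. In the latter case, the node eventually receives $k$ with probability $(y_i^k)^\kappa/R_i$. The two contributions sum to $y_i^k$. ∎

**Lemma A.2** *All nodes of $c$ receive label $k$ with probability at least $\rho(K,|c|)\min_{i\in c}y_i^k$.*

**Proof** Set
$$t=\min_{i\in c}y_i^k,\qquad u_l=\max_{i\in c}y_i^l,\qquad U=\sum_{l\ne k}u_l,\qquad Z=t^\kappa+\sum_{l\ne k}u_l^\kappa.$$
Each node of $c$ has total mass at most $1-t$ on the labels other than $k$, and one node has exactly this much. Therefore
$$1-t\le U\le\min\{|c|,K-1\}\,(1-t).\tag{4}$$

Call a phase a *hit* if it draws label $k$ and a threshold at most $t$. Call it a *miss* if it draws some $l\ne k$ and a threshold at most $u_l$. If a hit occurs before any miss, all of $c$ receives $k$.

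The opening phase is a hit with probability $t-t^\kappa/\kappa$. It is neither a hit nor a miss with probability $1-t-U+Z/\kappa$. Among the later phases, a hit comes first with probability $t^\kappa/Z$. So a hit precedes all misses with probability
$$t-\frac{t^\kappa}\kappa+\Big(1-t-U+\frac Z\kappa\Big)\frac{t^\kappa}Z=t-(U+t-1)\frac{t^\kappa}Z.\tag{5}$$

If $t\in\{0,1\}$, this equals $t$. Otherwise $U>0$. By convexity, $u_l^\kappa\ge\kappa t^{\kappa-1}u_l-(\kappa-1)t^\kappa$. Summing over $l\ne k$ and using $(K-1)(\kappa-1)=1$ gives
$$Z\ge\kappa t^{\kappa-1}U.$$
By the two sides of Eq. (4), the quantity in Eq. (5) is therefore at least
$$t\Big[1-\frac1\kappa\Big(1-\frac{1-t}U\Big)\Big]\ge\rho(K,|c|)\,t.\qquad∎$$

**Proof** (For Theorem 3.1) The two lemmas give the probabilities, and Eq. (2) follows by taking expectations. We derandomize by the method of conditional expectations.

For a partial labeling, let $\Psi=\sum\theta_i^k\psi_i^k+\sum\theta_c^k\psi_c^k$, defined as follows.

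- If $i$ is labeled, $\psi_i^k$ is the indicator that its label is $k$. Otherwise $\psi_i^k=(y_i^k)^\kappa/R_i$.
- If all of $c$ has label $k$, then $\psi_c^k=1$. If some node of $c$ has another label, then $\psi_c^k=0$. Otherwise $\psi_c^k=t^\kappa/Z$, in the notation of Lemma A.2.

For a complete labeling, $\Psi$ is the score. By Lemma A.1 and Eq. (5), the expectation of $\Psi$ after the opening phase is at least the quantity in Eq. (2).

A later phase preserves the expectation of each $\psi_i^k$. An undecided $\psi_c^k$ becomes $1$ on a hit, and can decrease only on a miss. Its expected change is thus at least
$$\frac{t^\kappa}K\Big(1-\frac{t^\kappa}Z\Big)-\frac{Z-t^\kappa}K\cdot\frac{t^\kappa}Z=0.$$
Outcomes that label no node leave $\Psi$ unchanged. Hence some outcome labels a new node without decreasing $\Psi$.

Each phase has at most $K(N+1)$ distinct outcomes. We choose the best opening outcome, and then repeatedly the best outcome that labels a new node. This takes at most $N+1$ steps.

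Finally, let $Q$ be a common denominator of the $\theta$'s and of the quantity in Eq. (2). In polynomial time we can evaluate $\Psi$ to within $1/(4Q(N+1))$, since $R_i,Z\ge K^{-2}$. The total loss from these errors is less than $1/Q$. The final score and Eq. (2) are both multiples of $1/Q$, so the bound holds exactly. ∎

**Proof** (For Corollary 4.1) Let $\rho=\rho(K,m)$ and $\tilde{\mathbf w}=(\mathbf w_n,\rho\mathbf w_e)$. Apply Theorem 3.1 with the node terms $\mathbf w_n^k\cdot\mathbf x_i-\hat y_i^k$ and the clique terms of $\mathbf w$. It shows that the fractional maximum of $S_{\tilde{\mathbf w}}(\mathbf y)-\sum\hat y_i^ky_i^k$ is at most the integral maximum of $S_{\mathbf w}(\mathbf y)-\sum\hat y_i^ky_i^k$. As $\|\tilde{\mathbf w}\|\le\|\mathbf w\|$,
$$J(\mathbf w')\le J'(\mathbf w')\le J'(\tilde{\mathbf w})\le J(\mathbf w)+C\big(S_{\mathbf w}(\hat{\mathbf y})-S_{\tilde{\mathbf w}}(\hat{\mathbf y})\big),$$
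which is the claim. ∎

## B. Steiner AMNs

The construction below includes the example of Xu et al. (2016), where $n=2$, and the classical projective plane example for fractional matchings (Füredi, 1981).

**Proof** (For Theorem 3.2) Take the points of an $S(2,n,K)$ as labels and its blocks as nodes. For each label $k$, the $m=(K-1)/(n-1)$ blocks containing $k$ form a clique, which earns $1$ for label $k$ and nothing for other labels.

Any two of these cliques share a node, so the MAP value is $1$. Letting each block spread its mass evenly over its points gives the LP a solution of value $K/n$. Thus $\rho^*(K,m)\le n/K=\rho(K,m)$. For $m\ge K-1$, use the system of all pairs, which gives $2/K$. ∎

## C. AMNs with Many Labels

Fix $m\ge2$ and let $K$ be large. All asymptotic estimates depend only on $m$. Put
$$q=\lfloor10^{-5}K/\ln K\rfloor,\qquad n=q+1,\qquad u=mq+1.$$

The nodes are all $n$-sets of labels. A *sunflower with center $k$* is a tuple of $m$ nodes whose pairwise intersections all equal $\{k\}$, so it covers $u$ labels. Each sunflower adds weight $1$ to label $k$ on the clique of its members. A labeling $f$ *wins* the sunflower if it gives every member label $k$. We may assume that $f(A)\in A$ for every node $A$.

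Giving each node its smallest label wins a fraction $1/u$ of the sunflowers. We show that no labeling does much better, by repeatedly removing the most popular label. Angel and Spinka (2019) use the most popular label in a similar way for pairs of sets with large overlap. We first need two estimates for disjoint sets.

**Lemma C.1** *Let $g$ be the indicator of a family of density $\mu$ among the $q$-subsets of an $M$-set, where $K/3\le M\le K$. Let $P_1,\dots,P_m$ be uniformly random pairwise disjoint $q$-subsets, and let $Tg(P)=E[g(P_2)\mid P_1=P]$. With $\lambda=q/K$:*

1. $\operatorname{Var}Tg\le O(\lambda^2)\,\mu(1-\mu)$;
2. $E[g(P_1)g(P_2)]\le\mu^2+O(\lambda^2)\,\mu$;
3. $E[g(P_1)\cdots g(P_r)]\le\mu^r+O(\lambda)$ *for $r\le m$.*

**Proof** The operator $T$ is the random walk on a Kneser graph. Its eigenvalues are $(-1)^i\binom{M-q-i}{q-i}\big/\binom{M-q}q$ for $0\le i\le q$, where $i=0$ corresponds to the constants (Lovász, 1979). The $i$th has absolute value at most $(q/(M-q))^i$. The nontrivial eigenvalues are therefore $O(\lambda)$ in absolute value, and the positive ones are $O(\lambda^2)$. This proves parts 1 and 2, in fact for all $M\ge K/4$.

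For part 3, condition on $P_1$ and use induction on $r$ in its complement. The ground set stays larger than $K/4$ throughout. We obtain the bound $E[g\,(Tg)^{r-1}]+O(\lambda)$, and $E|Tg-\mu|=O(\lambda)$ by part 1. ∎

**Lemma C.2** *Consider a family of density $x$ among the $r$-subsets of an $M$-set, where $1\le r\le q$ and $K/3\le M\le K$. Let $S$ be a uniformly random subset of a given size at most $2q$. Let $F$ be the density of the family among the $r$-sets disjoint from $S$. Then $P(F>1.01x+K^{-2})\le K^{-6}$.*

**Proof** Delete the elements of $S$ one at a time. Consider a step with current ground set size $M'\ge K/4$ and current density $F'>0$. Let $\pi_a$ be the fraction of surviving members that contain $a$. The average of the $\pi_a$ is $\pi=r/M'$. Deleting $a$ multiplies the density by $1+X_a\le2$, where $X_a=(\pi-\pi_a)/(1-\pi)$ has mean zero.

Let $H$ be the binary entropy in nats, and let $d_a$ be the relative entropy of Bernoulli$(\pi_a)$ with respect to Bernoulli$(\pi)$. Subadditivity of entropy gives $\ln\big(F'\binom{M'}r\big)\le\sum_aH(\pi_a)$. Also $\binom{M'}r\ge e^{M'H(\pi)}/(M'+1)$. So if $F'\ge K^{-3}$,
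$$\sum_ad_a=M'H(\pi)-\sum_aH(\pi_a)\le\ln\frac{K+1}{F'}\le5\ln K.$$

Put $\beta=K/(8q)\ge12500\ln K$ and $h=\beta X_a$. Then $\beta\pi\le1/2$, $h\le1$ and $|h|\le2\beta|\pi_a-\pi|$. Taylor's theorem gives $d_a\ge(\pi_a-\pi)^2/(2\max\{\pi_a,\pi\})$. It follows that $h^2\le8\beta d_a$ if $\pi_a\le2\pi$, and that $|h|\le8\beta d_a$ otherwise. Since $e^h\le1+h+\min\{h^2,|h|\}$ for $h\le1$,
$$E_a(1+X_a)^\beta\le1+\frac{40\beta\ln K}{M'}\le\exp\Big(\frac{20\ln K}q\Big).$$

If instead $F'<K^{-3}$, the next density is at most $2K^{-3}$. After at most $2q$ steps we therefore have
$$E F^\beta\le K^{40}\big(x^\beta+K(2K^{-3})^\beta\big)\le K^{41}(x+2K^{-3})^\beta.$$
Markov's inequality completes the proof, as $1.01^\beta\ge K^{100}$. ∎

**Lemma C.3** *Let $\Omega$ be a set of $L\ge K/2$ labels. For every labeling $f$ there is a label $j\in\Omega$ such that $f$ wins at most a fraction $(1+1/K)/u$ of the sunflowers inside $\Omega$ that cover $j$.*

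**Proof** All nodes below are subsets of $\Omega$, and random choices are uniform subject to the stated conditions. Let $\delta_k$ be the probability that a random node containing $k$ does not take label $k$. Choose $j$ to minimize $\delta_j$, and put $\delta=\delta_j$.

Let $A$ be a random node containing $j$, and let $\ell(A)$ be the indicator of $f(A)\ne j$. For $k\in A$, let $z(A,k)$ be the probability that $f(C)\ne k$ for a random node $C$ with $C\cap A=\{k\}$. Write $z=z(A,f(A))$. Let $s$ be the probability, given $A$, of winning a random sunflower with first member $A$ and center $f(A)$.

A random sunflower covering $j$ has center $j$ with probability $1/u$. Otherwise $j$ lies in a single member $A$, and the center is uniform among the other $q$ labels of $A$. The fraction in the lemma is therefore $\Phi/u$, where
$$\Phi=P_0+m\,E[\ell s]$$
and $P_0$ is the probability of winning a random sunflower with center $j$. We must show that $\Phi\le1+1/K$.

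**A lower estimate for $z$.** Let $p=q/(L-1)=\Theta(\lambda)$. For $k\ne j$, define
$$x_k=P(f(A)=k\mid k\in A),\qquad \bar z_k=E[z(A,k)\mid k\in A],\qquad \zeta_k=(\delta-p+px_k)_+.$$
Then $P(f(A)=k)=px_k$ and $\delta=p\sum_kx_k$. By symmetry, $\bar z_k$ is the probability that a node containing $k$ but not $j$ does not take label $k$. Hence
$$\delta_k=(1-p)\bar z_k+p(1-x_k).$$
Since $\delta_k\ge\delta$, we get $\zeta_k\le\min\{\bar z_k,\delta\}$. Since $\sum_{k\in\Omega}(1-\delta_k)=L/n\le1/p$, we also get $\sum_{k\ne j}p(1-\bar z_k)\le2$.

Apply Lemma C.1(1) on $\Omega\setminus\{j,k\}$ to the family of sets $P$ with $f(P\cup\{k\})\ne k$. We may generate $A\setminus\{j,k\}$ by deleting a random element of $P_1$. Then $z(A,k)$ is a conditional expectation of $Tg(P_1)$, so its variance given $k\in A$ is $O(p^2)\,\bar z_k(1-\bar z_k)$.

If $\bar z_k=0$ then $\zeta_k=0$. Otherwise $(\zeta_k-z(A,k))_+\le(\zeta_k/\bar z_k)\,|\bar z_k-z(A,k)|$. Put $R=E[\ell\cdot(\zeta_{f(A)}-z)_+]$. By Cauchy–Schwarz,
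$$R^2\le\delta\sum_{k\ne j}p\,E\big[(\zeta_k-z(A,k))_+^2\mid k\in A\big]\le O(p^2\delta^2)\,\Gamma,\tag{6}$$
where
$$\Gamma=\sum_{k:\,\bar z_k>0}p(1-\bar z_k)\frac{\zeta_k}{\bar z_k}\le2.$$

We claim that
$$R=o(\delta^2)\quad\text{whenever }\delta\ge0.8p.\tag{7}$$
For $\delta\ge\sqrt p$, this follows from Eq. (6). For $\delta<\sqrt p$, it suffices to show that $\Gamma=o(1)$. With $I=\{k:\bar z_k\le p^{1/4}\}$, we have $\Gamma\le2p^{1/4}+p|I|$.

Suppose that $p|I|\ge\gamma$ for a fixed $\gamma>0$, and choose $\lfloor\gamma/p\rfloor=O(\ln K)$ labels of $I$. Each has $\delta_k=o(1)$, so a random node takes one of them with probability $\sum(n/L)(1-\delta_k)=\gamma+o(1)$. But a random node contains one of them with probability only $1-e^{-\gamma}+o(1)$. This is impossible for large $K$. Thus $p|I|=o(1)$, which proves Eq. (7).

Set $z_0=1/(10m^2)$ and $\delta_0=z_0/100$.

**Case 1: $\delta>\delta_0$.** By Lemma C.1(3), $P_0\le(1-\delta)^m+O(p)$ and
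$$s\le(1-z)^{m-1}+O(p)\le(1-\delta)^{m-1}+m(\delta-z)_++O(p).$$
By Eq. (6), $E[\ell\cdot(\delta-z)_+]\le p+R=O(p)$. Therefore
$$\Phi\le(1-\delta)^m+m\delta(1-\delta)^{m-1}+O(p)\le1-\delta_0^2+O(p)<1.$$

**Reduction to pairs.** For the remaining cases, let $B$ be a random node with $B\cap A=\{j\}$, and put
$$W=E[\ell(A)\ell(B)],\qquad \Pi=E[\ell(A)\min\{z,z_0\}].$$
Bonferroni's inequality gives $P_0\le1-m\delta+\binom m2W$. Together with Lemma C.1(2), it also gives
$$1-s\ge(m-1)z-\binom{m-1}2\big(z^2+O(p^2)z\big).$$
This is at least $0.9(m-1)z$ when $z\le1/(10m)$. For larger $z$ we have $1-s\ge z\ge(m-1)z_0$. So $1-s\ge0.9(m-1)\min\{z,z_0\}$ always, and
$$\Phi\le1+\binom m2(W-1.8\,\Pi).$$
It now suffices to prove that $W\le1.8\,\Pi+5K^{-3}$.

**Case 2: $\delta\le\delta_0$ and some $x_k>0.8$.** Here $\delta\ge0.8p$, so Lemma C.1(2) gives $W\le(1+o(1))\delta^2$. Using $\zeta_k\le z_0$ and Eq. (7),
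$$\Pi\ge\sum_kpx_k\zeta_k-R\ge\delta^2-p\delta+0.64p^2-o(\delta^2)\ge(0.6-o(1))\,\delta^2.$$
The last step holds because the quadratic form $0.4\delta^2-p\delta+0.64p^2$ is nonnegative. Hence $W\le1.8\,\Pi$.

**Case 3: $\delta\le\delta_0$ and all $x_k\le0.8$.** Write $x(S)=\sum_{l\in S}x_l$. When $\ell(A)=\ell(B)=1$, let $k=f(A)$ and $k'=f(B)$, and draw a node $C$ with $C\cap A=\{k\}$ and $C\cap B=\{k'\}$.

Each label outside $A\cup B$ lies in $C$ with probability at most $2p$. So $x(C\setminus\{k,k'\})$ has conditional mean at most $2\delta$, and it exceeds $0.05$ with probability at most $40\delta_0\le0.01$. Moreover, $f(C)$ differs from at least one of $k$ and $k'$. By the symmetry between $A$ and $B$,
$$0.99\,W\le2P(\mathcal E),\tag{8}$$
where $\mathcal E$ is the event that $\ell(A)=\ell(B)=1$, $f(C)\ne k$ and $x(C\setminus\{k\})\le0.85$.

Fix $A$ with $\ell(A)=1$. Each possible pair $(B,C)$ has probability $1/(N_1N_2)$, where $N_1=\binom{L-n}q$ and $N_2=\binom{L-n-q}{q-1}$. We count these pairs starting from $C$. There are $N_1$ nodes $C$ with $C\cap A=\{k\}$. For each $l\in C\setminus\{k\}$, there are $N_2$ nodes $B$ with $B\cap A=\{j\}$ and $B\cap C=\{l\}$. Let $D(A,C,l)$ be the fraction of them with $f(B)=l$. Then
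$$P(\mathcal E\mid A)=\frac1{N_1}\sum_C\ \sum_{l\in C\setminus\{k\}}D(A,C,l),\tag{9}$$
where $C$ ranges over nodes with $C\cap A=\{k\}$, $f(C)\ne k$ and $x(C\setminus\{k\})\le0.85$.

The sets $B\setminus\{j,l\}$ with $j\in B$ and $f(B)=l$ form a family of density $x_l$ in $\Omega\setminus\{j,l\}$. The number $D(A,C,l)$ is its density after deleting $S=(A\cup C)\setminus\{j,l\}$, a set of size $2q-1$.

If $k$ were uniform in $A\setminus\{j\}$, $C$ uniform subject to $C\cap A=\{k\}$, and $l$ uniform in $C\setminus\{k\}$, then $S$ would be uniform given $l$. We can therefore apply Lemma C.2 with a union bound over the $q^2$ choices of $k$ and $l$. For $k=f(A)$, it shows that $D(A,C,l)\le1.01x_l+K^{-2}$ for all $l$, except on pairs $(A,C)$ of probability at most $q^2K^{-6}$.

The exceptional pairs contribute at most $q^3K^{-6}\le K^{-3}$ to $P(\mathcal E)$. For the other pairs, the inner sum in Eq. (9) is at most $1.01\cdot0.85+1/K\le0.87$. They contribute at most $0.87z$ to $P(\mathcal E\mid A)$.

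We also have $P(\mathcal E\mid A)\le E[\ell(B)\mid A]$. By Lemma C.2 with $S=A\setminus\{j\}$, this is at most $1.01\delta_0+K^{-2}\le0.87z_0$, except with probability $K^{-6}$. Combining the two bounds gives
$$P(\mathcal E)\le0.87\,\Pi+2K^{-3}.$$
By Eq. (8), $W\le1.8\,\Pi+5K^{-3}$, as required. ∎

**Proof** (For Theorem 3.3) The lower bound follows from Theorem 3.1. For the upper bound, let every node spread its mass evenly over its $n$ labels. The LP then earns $1/n$ per sunflower.

Given a labeling, start from the full label set and repeatedly delete the label supplied by Lemma C.3, until fewer than $K/2$ labels remain. Group the sunflowers by the first deleted label that they cover. In each group, the labeling wins at most a fraction $(1+1/K)/u$. The sunflowers that cover no deleted label make up at most a fraction $2^{-u}$ of the total. Hence
$$\rho^*(K,m)\le n\Big(\frac{1+1/K}{u}+2^{-u}\Big)=\frac1m+O\Big(\frac1q\Big)=\frac1m+O\Big(\frac{\log K}K\Big).\qquad∎$$
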